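# Asymptotic convergence rate of the product of large random probability matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how fast a product of independent $D\times D$ random probability matrices approaches a matrix with equal rows. Each factor is obtained by normalizing the rows of an array of independent copies of a positive weight $X$ with bounded density. The almost sure exponential rate $\lambda_D$ is found up to an error $o(1)$ as $D\to\infty$, both when $X$ has finite variance and when $P(X>x)\sim\kappa x^{-\alpha}$ with any $0<\alpha\le2$. For finite variance, $\lambda_D$ grows like $\frac12\ln D$. For $1<\alpha\le2$, $e^{\alpha\lambda_D}$ is asymptotically proportional to $D^{\alpha-1}/\ln D$. The constant contains the smallest positive root of an explicit polynomial when $\alpha<2$, and the number $2-\sqrt2$ when $\alpha=2$. For $\alpha=1$, $\lambda_D=\ln\ln D-\ln\ln\ln D-1+o(1)$. For $\alpha<1$, $\lambda_D$ has a finite limit, which separates from the mean-square rate at $\alpha_c\approx0.68$. For bounded weights I also find the term of order $1/D$, and deduce that $\lambda_D$ is strictly increasing for all sufficiently large $D$.

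**Key words:** random probability matrix, product, Lyapunov exponent, heavy tails

&nbsp;

A Markov chain whose transition probabilities are drawn afresh at each step is described by a product of random probability matrices. Under mild conditions the rows of the product merge, and two questions arise. The first concerns the law of the common row. It has an exact answer for Dirichlet ensembles [1,2]. The second concerns the exponential rate $\lambda$ at which the rows merge. Wang [3] computed $\lambda=3/2$ for uniform $2\times2$ matrices. For normalized uniform weights he observed numerically that $\lambda$ increases with the dimension $D$, reaching about $3$ at $D=99$. Innocentini and Novaes [4] studied the rate for Dirichlet ensembles, again numerically when $D>2$.

More is known about related models. For matrices with independent elements, Cohen and Newman [5] computed the top Lyapunov exponent for symmetric stable laws, and Comets, Moreno and Ramírez [6] did so for positive stable laws. Light-tailed elements are treated in [7,8]. Cook and Derrida [9] argued that the exponent of large sparse matrices is the free energy of a directed polymer on a tree, and the tree problem was analyzed rigorously in [10]. The spectrum of a single probability matrix with weights of infinite mean was studied in [11]. These results do not give $\lambda$. The elements of a row are dependent, and $\lambda$ measures what remains after the leading mode has cancelled.

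In this work I determine the large-$D$ behavior of $\lambda$ for finite variance and for every pure power tail. Let $X>0$ have a bounded density, let $X_{ij}$ be independent copies of $X$, and put
$$T(ij)=\frac{X_{ij}}{X_{i1}+\dots+X_{iD}}.\tag{1}$$
Let $T_1,T_2,\dots$ be independent copies of $T$, with left and right products $A(n)=T_n\cdots T_1$ and $B(n)=T_1\cdots T_n$. The distance between the rows of a probability matrix $B$ is measured by
$$\tau(B)=\tfrac12\max_{i,l}\sum_j|B(ij)-B(lj)|\le1 .$$
This is the operator norm of $u\mapsto uB$ on the space $\mathbb R^D_0$ of row vectors with zero sum, equipped with $\|\cdot\|_1$. By Kingman's subadditive ergodic theorem, almost surely
$$\lambda_D:=-\lim_{n\to\infty}\frac{E\ln\tau(B(n))}n=-\lim_{n\to\infty}\frac{\ln\tau(B(n))}n=-\lim_{n\to\infty}\frac{\ln\tau(A(n))}n.\tag{2}$$
Write $\mu$ and $\sigma^2$ for the mean and variance of $X$ when they are finite. The main result is the following.

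**Proposition 1:** Let $X>0$ have a bounded density, and let $D\to\infty$.

(i) If $EX^2<\infty$, then
$$\lambda_D=\frac12\ln\frac{\mu^2D}{\sigma^2}+o(1).\tag{3}$$

In the remaining cases assume that $P(X>x)\sim\kappa x^{-\alpha}$ as $x\to\infty$, with $0<\kappa<\infty$.

(ii) If $1<\alpha\le2$, then
$$\lambda_D=\frac1\alpha\ln\frac{\zeta(\alpha)\,\mu^\alpha D^{\alpha-1}}{\kappa\ln D}+o(1).\tag{4}$$
Here $\zeta(2)=2-\sqrt2$, and for $\alpha<2$ the number $\zeta(\alpha)$ is the smallest positive root $\eta$ of the polynomial
$$\sum_{n\ge0}\frac{(-\eta)^n}{n!}\big(\alpha-n(\alpha-1)\big)_+^n .\tag{5}$$

(iii) If $\alpha=1$, then
$$\lambda_D=\ln\ln D-\ln\ln\ln D-1+o(1).\tag{6}$$

(iv) If $0<\alpha<1$, then
$$\lambda_D\to\max_{1\le s\le2}\Big(-\frac1s\ln M(s)\Big),\qquad M(s)=\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)}.\tag{7}$$
This limit equals $-\frac12\ln(1-\alpha)$ for $\alpha\le\alpha_c$ and is strictly larger for $\alpha>\alpha_c$. The threshold $\alpha_c\approx0.68$ is the only root in $(0,1)$ of $2\psi(2-\alpha)-2\psi(2)=\ln(1-\alpha)$, where $\psi=\Gamma'/\Gamma$.

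For example, $\zeta(\alpha)=2/\big(1+\sqrt{1-2(2-\alpha)^2}\big)$ for $3/2\le\alpha<2$. The degree of (5) increases by one each time $\alpha$ falls below one of the values $3/2,4/3,5/4,\dots$.

It is useful to begin with the mean square, which can be computed exactly. Put
$$\ell=\ln D,\qquad p=T(11),\qquad q_{ij}=T(ij)-\frac1D,\qquad q=q_{11},\qquad m(s)=D\,E|q|^s .$$
Then $Eq=0$, $m(1)\le2$ and $m(2)\le1$. For $u\in\mathbb R_0^D$, the coordinate $(uT)_j=\sum_iu_iq_{ij}$ is a sum of independent centered terms. Hence
$$E\|uT\|_2^2=m(2)\|u\|_2^2,\tag{8}$$
and the mean-square rate is $-\frac12\ln m(2)$.

For heavy tails, (8) can be dominated by coordinates too rare to occur among $D$ sites. I therefore replace $\|u\|_2^2$ by sums $\sum_j\Phi(u_j)$ that discount such coordinates. This follows the cutoff idea of Brunet and Derrida [12], made rigorous for branching with selection in [13]. Given an exponent $s$ and a trial rate $\theta$, define
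$$Qk(x)=D\,E\big[|e^\theta q|^s\,k(x+\theta+\ln|q|)\big].\tag{9}$$
If $\Phi(y)=|y|^sk(\ln|y|)$, then $D\,E\Phi(e^\theta yq)=|y|^sQk(\ln|y|)$. Lemmas 2 and 3 below turn inequalities for this one-dimensional operator into bounds on $\lambda_D$.

Throughout, $D$ is large. The positive constants $c,C$ may depend on the law of $X$ and on other fixed parameters, but not on $D$. The first lemma describes a single matrix element.

**Lemma 1:**

(a) In all cases of Proposition 1, $\sup_tE(\ln_-|p-t|)^2\le C\ell^2$, where $\ln_-y=\max(-\ln y,0)$.

(b) In case (i), $Dq\to(X_{11}-\mu)/\mu$ in $L^2$.

(c) In case (ii), $P(|q|>t)\le C(Dt)^{-\alpha}$ for all $t>0$. The finite measures
$$\mathcal A\mapsto\frac{\mu^\alpha D^{\alpha}}{\alpha\kappa\ell}\,E\big[|q|^\alpha;\,-\ell^{-1}\ln|q|\in\mathcal A\big]$$
converge weakly to Lebesgue measure on $[0,1]$.

(d) In case (iii), $m(1+r/\ln\ell)\sim(\ln\ell)/(r\ell)$ for each fixed $r>0$.

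(e) In case (iv), $m(s)\to M(s)$ for each fixed $s>1$.

*Proof.* Write $p=X_{11}/(X_{11}+S)$, where $S$ is the sum of the other weights in the row. Taking $\alpha=2$ in case (i), we always have $P(X>x)\le Cx^{-\alpha}$.

Let $y\ge1$. If $S\ge1/y$, the map $x\mapsto x/(x+S)$ has derivative at least $y^{-3}$ on the range $x+S\le y$. Since the density of $X$ is bounded,
$$P(|p-t|\le y^{-4})\le P(X_{11}+S>y)+P(S<1/y)+C/y\le CD^{1+\alpha}y^{-\alpha}+C/y .$$
This gives (a).

In cases (i) and (ii) put $\nu=\mu D$, and in case (iii) put $\nu=\kappa D\ell$. The weak law of large numbers, with truncation at $D\ell$ in case (iii), gives $S/\nu\to1$ in probability. The Chernoff bound for the variables $\min(X_{1j},\sqrt D)$ gives
$$P(S<c\nu)\le e^{-c\sqrt D}.\tag{10}$$
In case (i), $Dp\le CX_{11}$ off this event and $Dp\le D$ on it. Dominated convergence gives (b).

The event $p>t$ is the event $X_{11}>tS/(1-t)$. Conditioning on $S$ and using (10), we get in cases (ii) and (iii)
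$$P(p>t)\le C(\nu t)^{-\alpha}\ \ (t>0),\qquad P(p>t)\sim\kappa(\nu t)^{-\alpha}\ \ (t\to0,\ Dt\to\infty).\tag{11}$$
For $t>1/D$, the event $|q|>t$ means $p>t+1/D$. This proves the tail bound in (c), which is trivial for smaller $t$. Integration by parts then gives
$$E[|q|^\alpha;\,t_1<|q|\le t_2]=\alpha\int_{t_1}^{t_2}t^{\alpha-1}P(|q|>t)\,dt+O(D^{-\alpha}).$$
The range $|q|\le1/D$ contributes at most $D^{-\alpha}$, so (11) gives the rest of (c).

For the last two parts use
$$m(s)=s\int_0^1t^{s-1}DP(|q|>t)\,dt,\qquad DP(|q|>t)\le2/t.$$
In (d), the range $t<D^{-1/2}$ contributes $o(1/\ell)$. By (11), the range $t>1/\ln\ell$ contributes $O(\ell^{-1}\ln\ln\ell)$. In between, $DP(|q|>t)\sim1/(\ell t)$ uniformly, and the contribution is $(1+o(1))/((s-1)\ell)$.

In case (iv), Lemma 2.2 of [11] states that for fixed $0<t<1$,
$$DP(p>t)\to\frac{((1-t)/t)^\alpha}{\Gamma(1+\alpha)\Gamma(1-\alpha)}.$$
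Dominated convergence and the beta integral give (e). ∎

**Lemma 2:** Let $0\le\theta\le\ell$, and let $F\ge0$ be a measurable function on $\mathbb R_0^D$ with $F(u)\le\ell$ when $\|u\|_1=1$. Suppose that $F(u)\le\ell^8$ implies
$$\|u\|_1\le D^2\qquad\text{and}\qquad EF(e^\theta uT)\le F(u)+\ell .$$
Then $\lambda_D\ge\theta-o(1)$.

*Proof.* Let $\|u\|_1=1$ and $n=\lceil\ell^3\rceil$. Stop the sequence $F(e^{l\theta}uB(l))$ when it first exceeds $\ell^8$, or at $l=n$. The stopped value has mean at most $(n+1)\ell$. Thus $\|uB(n)\|_1\le D^2e^{-n\theta}$ with probability at least $1-2\ell^{-4}$, uniformly in $u$.

Apply this to successive blocks of $n$ matrices. The norm never increases. By the strong law for martingales, the lower limiting proportion of successful blocks is at least $1-2\ell^{-4}$. Starting from each of the finitely many vectors $(e_i-e_j)/2$, we obtain $\lambda_D\ge(1-2\ell^{-4})(\theta-2\ell/n)$. ∎

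The opposite bound must exclude cancellations, including those caused by a few very large coordinates. The next lemma does this.

**Lemma 3:** Fix $1<\gamma\le2$, $0<\delta<1$ and $C_0\ge1$. Put $H=\ell^{C_0}$ and $G(y)=\min(y^2,|y|^\gamma)$. Let $0\le\theta\le\ell$ and $R\ge1$. Let $\Phi\ge0$ be an even $C^3$ function that vanishes at $0$ and for $|y|\ge R$. Here $\theta$, $R$ and $\Phi$ may depend on $D$. Assume the following.

(A) $|\Phi''|\le H$, $|\Phi'''|\le H$ and $\Phi'^2\le HG$ everywhere, and $\Phi(y)\ge y^2/H$ for $|y|\le1/4$.

(B) $e^{2\theta}R^{2-\gamma}m(2)\le D^{1-\delta}$.

(C) For $D^{-\delta}\le y\le R$, the variable $U=U(y)=\sum_j\Phi(e^\theta yq_{1j})$ satisfies
$$EU\ge(1+1/H)\Phi(y),\qquad G(y)+D\,EG(e^\theta yq)\le H\,EU,\qquad EU^2\le D^{1-\delta}EU .$$

Then $\lambda_D\le\theta+o(1)$.

*Proof.* Put $\beta=\delta/4$, and call a vector $v$ *full* if $\sum_j\Phi(v_j)\ge D^{1-\beta}$.

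*Step 1: many large coordinates give a full vector.* Suppose that $\|v\|_1\le\exp(\ell^{10})$ and that at least $\frac12D^{1-\beta/4}$ coordinates satisfy $|v_j|\ge\frac12D^{-\beta/4}$. Then at least $D^{1-\beta/4}/(4\ell^{10})$ of the $|v_j|$ lie in one interval $[t,2t]$ with $t\ge\frac12D^{-\beta/4}$. With $r=\max(1,8t)$, condition (A) gives
$$\sum_j\Phi(v_j/r)\ge\frac{D^{1-3\beta/4}}{16H\ell^{10}}.$$
So $v/r$ is full for some $r\ge1$.

*Step 2: fullness persists.* Let $u\in\mathbb R^D_0$ be full, with $e^\theta\|u\|_1\le\exp(\ell^{10})$, and put $u'=e^\theta uT$. I claim that with probability at least $1-D^{-\beta/5}$, the vector $u'/r$ is full for some $r\ge1$.

Write $\xi_{ij}=e^\theta u_iq_{ij}$ and $U_i=\sum_j\Phi(\xi_{ij})$. Coordinates with $|u_i|<D^{-\delta}$ contribute at most $HD^{1-2\delta}$ to $\sum_i\Phi(u_i)$. For those with $D^{-\delta}\le|u_i|\le R$, condition (C) gives $(1+1/H)\Phi(u_i)\le EU_i\le D^{1-\delta}$. We can therefore choose a set $I$ of the latter indices such that
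$$\Big(1+\frac1{2H}\Big)D^{1-\beta}\le\sum_{i\in I}EU_i\le2D^{1-\beta}.\tag{12}$$
By (C) again, for every $j$,
$$\sum_{i\in I}u_i^2\le2HR^{2-\gamma}D^{1-\beta},\qquad\sum_{i\in I}EG(\xi_{ij})\le2HD^{-\beta}.\tag{13}$$

For independent centered variables one has $EG(\sum\xi_i)\le C\sum EG(\xi_i)$. To see this, split each variable at $|\xi_i|=1$, center both parts, and use $G(x+y)\le4(x^2+|y|^\gamma)$. The small parts are bounded by their variances. The large parts are bounded by the von Bahr–Esseen inequality $E|\sum\eta_i|^\gamma\le2\sum E|\eta_i|^\gamma$, valid for independent centered $\eta_i$ [14]. Consequently
$$EG\Big(\sum_{i\in I'}\xi_{ij}\Big)\le CHD^{-\beta}\qquad\text{for every }I'\subset I.\tag{14}$$

Condition on the rows outside $I$. Put $b_j=\sum_{i\notin I}\xi_{ij}$ and $J=\{j:|b_j|\le D^{-\beta/4}\}$.

Suppose first that $|J^c|\ge D^{1-\beta/4}$. By (14), each $j\notin J$ satisfies $|u'_j|\ge\frac12D^{-\beta/4}$ except with probability $CHD^{-\beta/2}$. Markov's inequality and Step 1 prove the claim in this case.

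Suppose now that $|J^c|<D^{1-\beta/4}$. For $i\in I$ and $j\in J$ put
$$v_{ij}=b_j+\sum_{l\in I,\ l<i}\xi_{lj}.$$
This variable is independent of row $i$. By (14), $E|v_{ij}|\le2D^{-\beta/4}$ and $EG(v_{ij})\le1$. Define
$$\Delta(v,\xi)=\Phi(v+\xi)-\Phi(v)-\Phi'(v)\xi-\Phi(\xi).$$
The bounds on $\Phi'''$ and $\Phi''$ give $|\Delta|\le\frac12H|v|\xi^2$ and $|\Delta|\le2H|v\xi|$ respectively. Thus $|\Delta|\le2H|v|G(\xi)$. Adding the rows of $I$ one at a time, we find
$$\sum_{j\in J}\Phi(u_j')\ge\sum_{i\in I}U_i-\sum_{i\in I,\,j\notin J}\Phi(\xi_{ij})+\sum_{i\in I,\,j\in J}\Phi'(v_{ij})\xi_{ij}+\sum_{i\in I,\,j\in J}\Delta(v_{ij},\xi_{ij}).\tag{15}$$

On the right, the first sum has variance at most $2D^{2-\delta-\beta}$, by (C) and (12). The second has mean at most $2D^{1-5\beta/4}$. The fourth has mean absolute value at most $8H^2D^{1-5\beta/4}$, by (13). The third is a martingale in $i$. The vector $(q_{ij})_j$ is exchangeable with zero sum, so its covariance matrix has norm $m(2)/(D-1)$. By (A), (B) and (13), the third sum therefore has second moment at most
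$$2He^{2\theta}m(2)\sum_{i\in I}u_i^2\le4H^2D^{2-\delta-\beta}.$$
So the right side of (15) differs from $\sum_IEU_i$ by at most $CH^2D^{1-5\beta/4}$ in mean absolute value. By (12) and Markov's inequality, $u'$ is full except with probability $CH^3D^{-\beta/4}$. This proves the claim.

*Step 3: iteration.* Let $\|u\|_1=1$. Some $|u_i|$ is at least $1/D$. Conditioning on the other rows, Lemma 1(a) gives, for every $j$,
$$E(\ln_-|(uT)_j|)^2\le C\ell^2.\tag{16}$$
Hence, except with probability $C\ell^{-8}$, at least half of the coordinates of $e^{\ell^5}uT_1$ exceed $1$ in absolute value.

Apply Step 1, and then apply Step 2 repeatedly up to time $n=\lceil\ell^8\rceil$. All vectors that occur have norm at most $\exp(\ell^5+n\theta)\le\exp(\ell^{10})$, as required. A full vector has norm at least $1$, since $\Phi(y)\le Hy^2$. Therefore the loss $\Xi=-\ln\|uB(n)\|_1$ is at most $\ell^5+n\theta$, except with probability $C\ell^{-8}$.

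The variable $\Xi$ is a sum of $n$ nonnegative one-step losses. By (16), each has second moment at most $C\ell^2$. The Cauchy–Schwarz inequality gives
$$E\,\Xi\le\ell^5+n\theta+Cn\ell^{-3},$$
uniformly in $u$. Adding over successive blocks and using (2), we get $\lambda_D\le\theta+C\ell^{-3}$. ∎

Case (i) now follows. By Lemma 1(b), $m(2)\sim\sigma^2/(\mu^2D)$. Lemma 2 with $F(u)=\|u\|_2^2$ and $e^{2\theta}=1/m(2)$ gives the lower bound in (3). For the upper bound take $e^{2\theta}=(1+\varepsilon)/m(2)$, $\gamma=2$, $R=1$ and $\delta=1/3$. Let $\Phi$ be a fixed smooth even function supported in $[-1,1]$, with $0\le\Phi(y)\le y^2$ and $\Phi(y)=y^2$ for $|y|\le1/2$. Uniform integrability of $(Dq)^2$ gives $EU(y)=(1+\varepsilon+o(1))y^2$, uniformly for $0<y\le1$. Also $U\le Ce^\theta\sum_j|q_{1j}|\le C\sqrt D$. So Lemma 3 applies, and letting $\varepsilon\to0$ proves (3).

The other cases need two constructions. The first supplies functions $F$ for Lemma 2. It uses weighted integrals of characteristic functions, a familiar device for random convex combinations [15]. For $u\in\mathbb R_0^D$ put
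$$z_u(x)=\frac1D\sum_j\big(1-\exp(\mathrm iu_je^{-x})\big),\qquad V=\frac1D\sum_j|u_j|^s .$$
The linear terms in $z_u$ sum to zero, so
$$|z_u(x)|\le\frac2D\sum_j\min(u_j^2e^{-2x},|u_j|e^{-x}).\tag{17}$$
Let $u'=e^\theta uT$, and put
$$t=e^{\theta-x},\qquad w_l=1-E\exp(\mathrm itu_lq),\qquad w(x)=\sum_lw_l,\qquad\rho(x)=t\|u\|_2/D .$$
Independence of the rows gives $Ez_{u'}=1-\prod_l(1-w_l)$. We have $|1-w_l|\le1$, $\operatorname{Re}w_l\ge0$ and $|w_l|\le2t|u_l|/D$. So the product differs from $e^{-w}$ by at most $\frac12\sum|w_l|^2\le2\rho^2$, and also by at most $2$. Changing row $l$ changes $z_{u'}$ by at most $2t|u_l|/D$, so the Efron–Stein inequality bounds its variance by $2\rho^2$. It follows that
$$E\operatorname{Re}z_{u'}\le\operatorname{Re}w+2\min(|w|^2,1)+2\min(\rho^2,1),\qquad E|z_{u'}|\le|w|+4\rho .\tag{18}$$
Moreover, $w(x)$ is $D$ times the mean of $z_u(x-\theta-\ln|q|)$, conjugated when $q<0$. Hence for $f\ge0$,
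$$\int fe^{sx}\operatorname{Re}w\,dx=\int(Qf)e^{sx}\operatorname{Re}z_u\,dx,\qquad\int fe^{sx}|w|\,dx\le\int(Qf)e^{sx}|z_u|\,dx.\tag{19}$$

The second construction supplies functions $\Phi$ for Lemma 3. In its applications, $s$ either equals $2$ or stays away from $2$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ in between. If $s<2$, let $K$ be the probability density proportional to $\chi(v)e^{-(2-s)v}$. If $s=2$, let $K=\chi'$.

Let $L\ge2$. Let $g$ lie between two positive constants on $[0,L]$ and vanish on $(L,\infty)$. On $(-\infty,0)$ let $g=0$ if $s<2$, and $g=g(0)$ if $s=2$. Put
$$k(x)=\int g(x+v)K(v)\,dv,\qquad\Phi(y)=|y|^sk(\ln|y|),\qquad R=e^L.\tag{20}$$
The function $k$ and its first three derivatives are uniformly bounded. On $|y|\le1/e$, the function $\Phi$ is a multiple of $y^2$. For each fixed $v_0>0$,
$$\Phi(y)\ge c\min(y^2,|y|^s)\qquad\text{when }|y|\le e^{-v_0}R.\tag{21}$$
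Thus $\Phi$ satisfies (A) for every $\gamma\in[s,2]$. Since $Q$ commutes with translations, an inequality $Qg\ge(1+c)g$ on a half-line $[x_1,\infty)$ implies $Qk\ge(1+c)k$ there.

I now turn to case (ii), where $s=\alpha$. The constant $\zeta=\zeta(\alpha)$ comes from the eigenvalue problem
$$h(t)=\zeta\int_{t-1}^{t+\alpha-1}h(t')\,dt',\qquad0\le t\le1.\tag{22}$$
Here $h=0$ on $(1,\infty)$. On $(-\infty,0)$ we set $h=0$ if $\alpha<2$, and $h=h(0)$ if $\alpha=2$. We need a solution that is continuous and positive on $[0,1]$. For $\alpha=2$, substitution shows that $h(t)=1+\sqrt2(1-t)$ works with $\zeta=2-\sqrt2$.

For $\alpha<2$ consider
$$\varphi_\eta(v)=1+\sum_{n\ge1}\frac{(-\eta)^n}{n!}\big(v-n(\alpha-1)\big)_+^n .$$
It equals $1$ on $[0,\alpha-1]$, and $\varphi_\eta'(v)=-\eta\varphi_\eta(v-\alpha+1)$ for larger $v$. Let $\zeta$ be the least $\eta>0$ for which $\varphi_\eta$ has a zero in $[0,\alpha]$. It exists because $\varphi_0=1$ and $\varphi_\eta(2\alpha-2)=1-\eta(\alpha-1)$. By continuity $\varphi_\zeta\ge0$ on $[0,\alpha]$. Its derivative at its first zero is negative, so that zero must be $\alpha$. Hence $\zeta$ is the smallest positive root of (5). Integrating the differential equation from $1-t$ to $\alpha$ shows that $h(t)=\varphi_\zeta(1-t)$ solves (22).

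For fixed $\Theta,\omega>0$ put
$$e^{\alpha\theta}=\Theta\,\frac{\zeta\mu^\alpha D^{\alpha-1}}{\kappa\ell},\qquad L=\frac{\omega\ell}\alpha .\tag{23}$$
Lemma 1(c) gives $Q1\le C$. Suppose that functions $k=k_D$ are uniformly bounded, have uniformly bounded total variation, and satisfy $k(Lt)\to h(t)$ almost everywhere. The distribution functions in Lemma 1(c) converge uniformly, so integration by parts gives
$$Qk(x)=\alpha\Theta\zeta\int_0^1k(x+\theta-\ell v)\,dv+o(1)$$
uniformly in $x$. Since $\theta/L\to(\alpha-1)/\omega$, we obtain, uniformly for $|t|\le1$,
$$Qk(Lt)\to\Theta\omega\zeta\int_{t-1/\omega}^{t+(\alpha-1)/\omega}h(t')\,dt'.\tag{24}$$
For $0\le t\le1$, this limit is at most $\Theta\omega h(t)$ when $\omega>1$ and at least $\Theta\omega h(t)$ when $\omega<1$.

*Lower bound in (4).* Take $\omega=1+\varepsilon$ and $\Theta=1/(1+2\varepsilon)$. Put $K_0(v)=e^{\alpha v}(1-\cos e^{-v})$. If $\alpha<2$, then $K_0$ is integrable, and we let $f(x)=h(x/L)/\int K_0$. If $\alpha=2$, then $K_0$ has bounded variation, with limits $0$ at $-\infty$ and $\frac12$ at $+\infty$, and we let
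$$f=\frac{2\sqrt2}L\mathbf 1_{[0,L]}+2\cdot\mathbf 1_{[L-1,L]}.$$
In both cases define
$$F(u)=\int fe^{\alpha x}\operatorname{Re}z_u\,dx=\frac1D\sum_j|u_j|^\alpha k(\ln|u_j|),\qquad k(x)=\int f(x+v)K_0(v)\,dv .$$
This $k$ satisfies the hypotheses of (24). On $[x_0,L-x_0]$ it is uniformly as close as we wish to $h(x/L)$, once the constant $x_0$ and $D$ are large. As $\Theta\omega<1$, we can fix $x_0$ so that $Qk\le(1-c)k$ on this interval.

Integrating over a suitable unit interval of $x$ shows that $|y|^\alpha k(\ln|y|)\ge c\min(|y|^\alpha,e^{\alpha L})$ for $|y|\ge1$. Note that $e^{\alpha L}=D^{1+\varepsilon}$. So $F(u)\le\ell^8$ implies $\max_j|u_j|\le e^{L-x_0}$ and $V\le1+CF(u)$. In particular $\|u\|_1\le DV^{1/\alpha}\le D^2$. Treating the coordinates below $e^{x_0}$ with the bound $Qk\le C$, we get
$$\int fe^{\alpha x}\operatorname{Re}w\,dx=\frac1D\sum_j|u_j|^\alpha Qk(\ln|u_j|)\le(1-c)F(u)+C .$$

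It remains to integrate the two error terms in the first inequality of (18) against $fe^{\alpha x}$. By (23) and $\|u\|_2^\alpha\le DV$, we have $\rho^\alpha\le CVe^{-\alpha x}/\ell$. If $\alpha<2$, the tail bound in Lemma 1(c) gives
$$|w_l|\le2E\min(|tu_lq|^2,|tu_lq|)\le C(t|u_l|/D)^\alpha .$$
Then $|w|\le CVe^{-\alpha x}/\ell$, and both error terms integrate to at most $CV/\ell$. If $\alpha=2$, then $|w|\le CVe^{-2x}$, because $e^{2\theta}m(2)\le C$. By the form of $f$, the errors integrate to at most $CV/\ell+CV^2e^{-2L}$.

Altogether,
$$EF(u')\le(1-c)F(u)+C+CF(u)/\ell\le F(u)+\ell.$$
Also $F\le CV\le C/D$ when $\|u\|_1=1$. Lemma 2 gives $\lambda_D\ge\theta-o(1)$.

*Upper bound in (4).* Take $\omega=1-\varepsilon$ and $\Theta=1/(1-2\varepsilon)$, with $\varepsilon$ small. Use (20) with $g(x)=h(x/L)$, so that $R^\alpha=D^{1-\varepsilon}$. We check Lemma 3 with $\gamma=\alpha$ and a sufficiently small $\delta>0$.

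For $\alpha<2$, condition (B) follows from $e^{2\theta}R^{2-\alpha}\le D^{1-\varepsilon(2-\alpha)/\alpha}$. For $\alpha=2$ it follows from $e^{2\theta}m(2)\le C$.

By (24), $Qg\ge(1+\varepsilon/2)g$ on $[-L,\infty)$. For $\alpha=2$ and $x<0$, this uses that $h$ is nonincreasing. The same inequality then holds for $k$. Applying (24) to $k$ also gives $c\le Qk\le C$ on $[-\delta\ell,L]$, provided $\delta\le(\alpha-1)/(2\alpha)$. Thus $cy^\alpha\le EU(y)\le Cy^\alpha$ in the range of (C). Since $G(y)\le y^\alpha$ and $Q1\le C$, the first two parts of (C) hold.

For the third part, note that $\Phi(v)\le C\min(|v|^\alpha,R^\alpha)$. The diagonal terms of $EU^2$ therefore add up to at most $CR^\alpha EU$. Off the event in (10), we have $|e^\theta yq_{1j}|\le t_1(1+X_{1j})$ for all $j$, where $t_1=Ce^\theta y/D$. These bounds are independent, and
$$E\min\big(t_1^\alpha(1+X)^\alpha,R^\alpha\big)\le Ct_1^\alpha\ell\le Cy^\alpha/D .$$
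So the off-diagonal terms add up to at most $Cy^{2\alpha}+CD^4e^{-c\sqrt D}$. It follows that $EU^2\le CD^{1-\varepsilon}EU$.

Lemma 3 gives $\lambda_D\le\theta+o(1)$. Letting $\varepsilon\to0$ in the two bounds proves (4).

Cases (iii) and (iv) can be treated together. For $\alpha=1$ take $s=1+1/\ln\ell$. For $\alpha<1$, the exponent $s\in(1,2]$ will be fixed. Put $\theta_0=-s^{-1}\ln m(s)$. By Lemma 1(d) and (e),
$$\theta_0=\ln\ell-\ln\ln\ell-1+o(1)\quad(\alpha=1),\qquad\theta_0\to-\frac{\ln M(s)}s>0\quad(\alpha<1).\tag{25}$$
Define a random variable $Y$ by
$$Ef(Y)=\frac{D\,E[|q|^sf(\theta_0+\ln|q|)]}{m(s)}.$$
For $\theta=\theta_0\pm\varepsilon$, the operator (9) becomes $Qf(x)=e^{\pm s\varepsilon}Ef(x+Y\pm\varepsilon)$.

*Lower bounds in (6) and (7).* Let $s<2$ and $\theta=\theta_0-\varepsilon$. Let $f$ equal $1$ for $x\le\ell/8$, equal $0$ for $x\ge\ell/4$, and be linear in between. Put
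$$F(u)=\int e^{sx}\big(f|z_u|+(1-f)\operatorname{Re}z_u\big)\,dx .$$
Using $|z_u|\ge\operatorname{Re}z_u$ on the left and (17) on the right, we get
$$cV\le F(u)\le\int e^{sx}|z_u|\,dx\le CV\ln\ell.\tag{26}$$
This gives the two size conditions in Lemma 2.

By Jensen's inequality, the nonnegative variable $\theta_0-Y$ has mean at most $(s-1)^{-1}\ln(m(1)/m(s))$. Hence $E|Y|\le C\ln^2\ell$, and $|Qf-e^{-s\varepsilon}f|\le C\ell^{-1}\ln^2\ell$. The same bound holds for $1-f$. By (18), (19) and (26),
$$EF(u')\le\Big(e^{-s\varepsilon}+\frac{C\ln^3\ell}\ell\Big)F(u)+4\int_{-\infty}^{\ell/4}e^{sx}\rho\,dx+2\int_{\ell/8}^\infty e^{sx}\big(|w|^2+\rho^2\big)\,dx .$$
Here $|w|\le2Ve^{-sx}$ by (17), and $\rho\le e^{\theta-x}V^{1/s}D^{-(s-1)/s}$. If $F(u)\le\ell^8$, the two integrals are at most $\ell^C(D^{-(s-1)/4}+D^{-1/8})$. This tends to zero, since $D^{s-1}$ grows faster than any power of $\ell$.

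Lemma 2 gives $\lambda_D\ge\theta_0-\varepsilon-o(1)$. Let $\varepsilon\to0$ and, for $\alpha<1$, take the supremum over $1<s<2$. This proves both lower bounds.

*Upper bounds in (6) and (7).* For $\alpha<1$, let $s\in(1,2]$ be the maximizer in (7) and put $d=1$. For $\alpha=1$ put $d=\ln\ell$. By Lemma 1(d) and (e), the Laplace transform of $(\theta_0-Y)/d$ converges. So $Y/d$ converges in law to a variable $W$.

For $\alpha=1$, the variable $1-W$ is exponential with mean one. For $\alpha<1$, the variable $W+s^{-1}\ln M(s)$ is the logarithm of a beta variable with parameters $s-\alpha$ and $\alpha$, and
$$EW=(\ln M)'(s)-s^{-1}\ln M(s).$$
In both cases $W$ has finite positive variance. By the choice of $s$, its mean is zero if $s<2$ and at most zero if $s=2$.

Fix a large integer $N$, and put $\varepsilon=N^{-1/2}$ and $\theta=\theta_0+\varepsilon$. Let $S_n$ be the random walk with steps distributed as $W$. By the central limit theorem, $P(S_N<-N\varepsilon)$ is bounded below independently of $N$. So is $P(S_N>0)$ when $s<2$. A finite sequence with negative sum has a cyclic shift whose partial sums are all negative, and likewise for positive sums. Hence, for a sufficiently large constant $B_0=B_0(N)$, the events
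$$\{-B_0<S_n<-n\varepsilon,\ 1\le n\le N\},\qquad\{0<S_n<B_0-N\varepsilon,\ 1\le n\le N\}\tag{27}$$
have probability at least $c_1/N$, with $c_1$ independent of $N$. The second event is considered only when $s<2$. Both events are open. For large $D$ they therefore have probability at least $c_1/(2N)$ for the walk with steps $Y/d$.

Put $L=2B_0d$, increasing $B_0$ if necessary so that $L\ge\max(2,N\theta)$. Let $\mathcal I=[0,L]$ if $s<2$, and $\mathcal I=(-\infty,L]$ if $s=2$. From any starting point in $\mathcal I$, one of the events (27) keeps the walk with steps $Y+\varepsilon$ inside $\mathcal I$ for $N$ steps. With $Q_0=\mathbf 1_{\mathcal I}Q$, this gives
$$Q_0^N\mathbf 1_{\mathcal I}\ge\frac{c_1e^{\sqrt N}}{2N}\mathbf 1_{\mathcal I}\ge2\cdot\mathbf 1_{\mathcal I}$$
when $N$ is large. It follows that
$$g=\sum_{n=0}^{N-1}2^{-n/N}Q_0^n\mathbf 1_{\mathcal I}\qquad\text{satisfies}\qquad Qg\ge2^{1/N}g .$$
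We have $1\le g\le C$ on $\mathcal I$. If $s=2$, then $g$ is constant on $(-\infty,0]$, because $Y+\varepsilon\le\theta$.

Define $\Phi$ by (20), and take $\gamma=2$ and $\delta=1/2$ in Lemma 3. Both $R$ and $e^\theta$ are bounded by powers of $\ell$, so (B) holds. The first part of (C) follows from $Qk\ge2^{1/N}k$. The third follows from $U\le Ce^{2\theta}R^2$.

For the second part, (27) shows that $P(-L/2<Y+\varepsilon<-v_0)\ge c$ for some fixed $v_0>0$. Together with (21), this gives $EU(y)\ge cy^2/R$ for $0<y\le R$. On the other hand, $G(y)+D\,EG(e^\theta yq)\le(1+e^{2\theta})y^2$. So (C) holds for a large enough $C_0$.

We conclude that $\lambda_D\le\theta_0+N^{-1/2}+o(1)$. Letting $N\to\infty$ and using (25) proves (6) and (7).

It remains to locate $\alpha_c$. The function $s(\ln M)'(s)-\ln M(s)$ is strictly increasing. So the maximum in (7) is attained at $s=2$ exactly when
$$\phi(\alpha):=2\psi(2-\alpha)-2\psi(2)-\ln(1-\alpha)\le0 .$$
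With $x=1-\alpha$ we have
$$x\,\phi'(\alpha)=1-2\sum_{n\ge1}\frac x{(n+x)^2}.$$
The sum increases on $0\le x\le1$ from $0$ to $\pi^2/6-1>1/2$. Thus $\phi$ starts at $0$, decreases, and then increases to $+\infty$. It has exactly one zero in $(0,1)$. Since $M(2)=1-\alpha$, the proof of Proposition 1 is complete. ∎

The constants in case (ii) have a simple interpretation. The coordinates that matter have logarithms in a window of width about $\ell/\alpha$, which is the interval $[0,1]$ in (22). No element of $T$ exceeds $1$, so in one step a contribution can climb at most a fraction $\alpha-1$ of this window. Independent elements have no such restriction. Indeed, for symmetric stable elements with the same tail, divided by $\mu D$, the formula of [5] gives (4) with $1$ in place of $\zeta$. The factor $\zeta(\alpha)>1$ for $\alpha<2$ is thus an effect of the row normalization. At $\alpha=2$, contributions that fall below the window add in quadrature and return at its lower end. This changes the boundary condition in (22), and explains the jump from $\zeta(2-)=1$ to $2-\sqrt2$.

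The tree formula suggested by [9,10] would give the rate $\Lambda_D=\max_{1\le s\le2}(-s^{-1}\ln m(s))$. Equation (7) has this form, but in case (ii) the formula fails:
$$\liminf_{D\to\infty}(\lambda_D-\Lambda_D)>0.$$
To check this, take $\theta$ from (23), and let $s=s_D$ satisfy $(s-\alpha)\ell/\alpha\to r\in[-\infty,\infty]$. Lemma 1(c) gives
$$\liminf e^{s\theta}m(s)\ge\Theta\zeta\int_{-1}^{\alpha-1}e^{rx}dx,$$
where the right side is infinite for $r=\pm\infty$. For $\Theta=1$ the right side exceeds $1$ for every $r$. When $\alpha=2$, this holds because $2\zeta>1$. When $\alpha<2$, evaluate (22) at a maximum point of $h(t)e^{-rt}$, and note that $h$ vanishes on part of the range of integration. Hence $\Lambda_D<\theta$ for some fixed $\Theta<1$ and all large $D$.

The weights simulated in [3] are bounded. For such weights one can go beyond the error in (3), as is needed to compare consecutive dimensions. The second part below is elementary, and accounts for the Gaussian fits reported in [3].

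**Proposition 2:** Let $X>0$ have a bounded density, and scale it so that $\mu=1$.

(i) If $X$ is bounded, then
$$\lambda_D=\frac12\ln\frac D{\sigma^2}+\frac1D\Big(\frac12+\frac{EX^3-EX^2}{\sigma^2}-\frac32EX^2\Big)+o\Big(\frac1D\Big).\tag{28}$$
In particular $\lambda_{D+1}-\lambda_D\sim1/(2D)$, so $\lambda_D$ is strictly increasing for all sufficiently large $D$.

(ii) If $EX^2<\infty$ and $(a(1),\dots,a(D))$ is the common row of $\lim_nA(n)$, then $D^{3/2}(a(1)-1/D)$ converges in law to a centered Gaussian variable of variance $\sigma^2$.

To prove (i), let $T$ act on a column vector $v$ with $\sum v_j=0$ and $\sum v_j^2=1$. The coordinates of $Tv$ are independent and identically distributed, with mean zero and variance $m(2)/(D-1)$. Let $W_1,\dots,W_D$ be these coordinates divided by their standard deviation, and let
$$\Sigma=\frac1{D-1}\sum_i(W_i-\overline W)^2$$
be their sample variance. Then $T$ multiplies the sample variance of $v$ by $m(2)\Sigma$.

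Write $\overline X$ for the average weight in the first row. Then
$$W_1=\frac{\sum_j(X_{1j}-1)v_j}{(\sigma+o(1))\overline X},\qquad|W_1|\le CD .$$
Hoeffding's inequality for the numerator and for $\overline X$ gives, uniformly in $v$,
$$EW_1^{12}\le C,\qquad EW_1^4=3+O\Big(\sum_jv_j^4\Big)+o(1).$$
The usual moment estimates for independent sums now give
$$E\Sigma=1,\qquad\operatorname{Var}\Sigma=\frac{EW_1^4-1}D+O(D^{-2}),\qquad E(\Sigma-1)^6\le CD^{-3}.$$

For any real $t$, some $|v_j-t|$ is at least $D^{-1/2}$. The event $|(Tv)_1-t|\le\eta$ implies $|\sum_jX_{1j}(v_j-t)|\le CD\eta$, so it has probability at most $CD^{3/2}\eta$. Since $(W_1-W_2)^2/(2D)\le\Sigma\le CD^2$, we get $E\ln^2\Sigma\le C\ell^2$.

Expand $\ln\Sigma$ to second order on $\{\Sigma\ge1/2\}$, and use the Cauchy–Schwarz inequality on the complement. This gives
$$E\ln\Sigma=-\frac12\operatorname{Var}\Sigma+O(\ell D^{-3/2})=-\frac1D\Big(1+O\Big(\sum_jv_j^4\Big)+o(1)\Big).$$
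Let $v'$ be the centered and normalized version of $Tv$. The sum $\sum_jv_j'^4$ is always at most $1$, and it is at most $CD^{-2}\sum_iW_i^4$ when $\Sigma\ge1/2$. So its mean is $O(1/D)$.

Along the sequence $A(n)v$, each term $\ln\Sigma$ therefore has conditional mean $-1/D+o(1/D)$ given the state two steps earlier. The error is uniform in that state. Apply the strong law for martingales to the even and odd steps separately, starting from each coordinate vector. For fixed $D$, $\tau(A(n))^2$ is comparable to the largest sample variance of a column of $A(n)$. Hence
$$\lambda_D=-\frac12\ln m(2)+\frac1{2D}+o(1/D).$$
Finally, let $\overline{X^2}$ be the average squared weight in the first row. Expansion around $\overline X=1$ gives
$$D\,m(2)=E\big[\overline{X^2}/\overline X^{\,2}\big]-1=\sigma^2+\frac{3\sigma^2EX^2-2(EX^3-EX^2)}D+O(D^{-3/2}).$$
This proves (28).

For (ii), note that $a=a'T_1$, where $a'$ has the law of $a$ and is independent of $T_1$. Thus $a(j)-1/D=\sum_ia'(i)q_{ij}$. Taking second moments gives $E\|a\|_2^2=1/D+m(2)E\|a\|_2^2$, so $E\sum_i(a(i)-1/D)^2=O(D^{-2})$. Replacing each $a'(i)$ by $1/D$ therefore changes $a(1)$ by $O(D^{-2})$ in $L^2$. By Lemma 1(b) and independence of the rows,
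$$D^{3/2}\big(a(1)-1/D\big)=D^{-1/2}\sum_i(X_{i1}-1)+o(1)\quad\text{in }L^2 .$$
The central limit theorem completes the proof. ∎

For uniform weights, (28) reads
$$\lambda_D=\frac12\ln(3D)+\frac1{2D}+o(1/D).$$
At $D=99$ the explicit terms give $2.85$, consistent with the numerical value of about $3$ in [3].

In conclusion, the growth of the convergence rate with the dimension is decided by the tail of the weights. Among the laws considered here, $\lambda_D$ is of order $\ln D$ when the mean is finite, of order $\ln\ln D$ at $\alpha=1$, and bounded for $\alpha<1$. In the range $1<\alpha\le2$, its constant term comes from the eigenvalue problem (22) and differs from the tree prediction. Some smoothness of the law of $X$ is needed: if $X$ has an atom, all rows of a factor coincide with positive probability, and $\lambda_D=\infty$. I have not treated infinite-variance tails that are not asymptotic to a pure power. Monotonicity is proved only for bounded weights and sufficiently large $D$, and not on the whole range $D\ge3$ suggested by the simulations.

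**References**

[1] J.-F. Chamayou and G. Letac, Ann. Probab. **22**, 424 (1994).

[2] S. McKinlay, *A characterisation of transient random walks on stochastic matrices with Dirichlet distributed limits*, arXiv:1212.4975.

[3] X. R. Wang, *Asymptotic results on the product of random probability matrices*, arXiv:cond-mat/9703058.

[4] G. C. P. Innocentini and M. Novaes, *Time-inhomogeneous random Markov chains*, arXiv:1805.10362.

[5] J. E. Cohen and C. M. Newman, Ann. Probab. **12**, 283 (1984).

[6] F. Comets, G. Moreno and A. F. Ramírez, *Random polymers on the complete graph*, arXiv:1707.01588.

[7] H. H. Nguyen, *Asymptotic Lyapunov exponents for large random matrices*, Ann. Appl. Probab. **27** (2017).

[8] B. Hanin and T. Jiang, *Global universality of singular values in products of many large random matrices*, arXiv:2503.07872.

[9] J. Cook and B. Derrida, J. Stat. Phys. **61**, 961 (1990).

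[10] B. Derrida, M. R. Evans and E. R. Speer, Commun. Math. Phys. **156**, 221 (1993).

[11] C. Bordenave, P. Caputo, D. Chafaï and D. Piras, *Spectrum of large random Markov chains: heavy-tailed weights on the oriented complete graph*, Random Matrices Theory Appl. (2017), arXiv:1610.01836.

[12] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).

[13] J. Bérard and J.-B. Gouéré, Commun. Math. Phys. **298**, 323 (2010).

[14] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).

[15] L. Baringhaus and R. Grübel, Ann. Inst. Statist. Math. **49**, 555 (1997).
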